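\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\gL}{\nabla\mathbf{L}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Second-Order Convergence for RMSProp in Deep Low-Rank Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep matrix factorization (DMF) is a standard model for studying implicit regularization. The main theorem of Cao et al.\ states that full-batch RMSProp, with a periodically enlarged learning rate, reaches a $(\tau,\sqrt{\rho\tau})$-critical point of the DMF loss in $O(\tau^{-5})$ iterations. Their argument follows the product matrix through three gradient regions and contains a long analysis of saddle point escaping. We prove the theorem by summing one descent inequality for the factors. The key observation is that, in the full-batch setting, the preconditioner hypothesis is itself a lower bound on the gradient. We keep the algorithm, the learning rates and every factor of the iteration bound, and we make the admissible range of $\tau$ explicit. The original preconditioner hypothesis cannot hold at all weights, so we prove the theorem under a weaker one, which we verify for examples of every rank and depth.
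\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{eural} networks trained by gradient methods often generalize without an explicit penalty, a behavior attributed to implicit regularization \cite{NTS}. A tractable model of it is deep matrix factorization (DMF) \cite{ACHL}, which fits a target matrix $\bW^*$ by solving
\begin{equation*}
\min_{\bW_1,\dots,\bW_L}\ \tfrac12\|\bW_L\cdots\bW_1-\bW^*\|_F^2 .
\end{equation*}

The gradient dynamics of this problem have been studied in continuous and in discrete time. Work on gradient flow describes plateaus of the loss and passages from one saddle point to the next \cite{Saxe,LLL,Jacot}. For discrete steps, trajectory analysis gives linear convergence under approximate balancedness and a deficiency margin \cite{ACGH}, a low-rank bias from scaled identity initializations \cite{Chou}, and convergence to a critical point from general initializations \cite{NRT}. Sharp lower bounds on the gradient at small loss were recently obtained in \cite{ERA}.

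Landscape analysis instead treats separately the regions of large gradient, of negative curvature, and of approximate second-order criticality \cite{Jin}. Daneshmand et al.\ \cite{DKLH} showed that the noise of stochastic gradients, amplified by an occasional large step, can drive the escape from saddle points. Staib et al.\ \cite{Staib} extended this to RMSProp \cite{TH}. Cao et al.\ \cite[Theorem 1]{Cao} carried the scheme over to full-batch DMF. They expand the dynamics of the product matrix, control them by approximate balancedness, split the displacement from a saddle point into six terms, and reconcile eleven inequalities among the parameters. We know of no other proof of their theorem.

In this article, we give a proof with no division into regions. The hypothesis of \cite{Staib} bounds from below the second moment of a stochastic gradient. Its full-batch counterpart in \cite{Cao} contains no expectation, so it bounds the gradient itself from below. Moreover, both prescribed learning rates are small enough that no step increases the loss. Each non-critical iterate therefore uses up a fixed amount of the initial loss, and such iterates can be counted.

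Compared to earlier work, the contribution is this reduction, and the tools are standard. Summing a descent inequality is classical \cite{Nesterov}. It is applied to RMSProp through bounds on the preconditioner in \cite{DMU,Staib}. Smoothness of deep linear losses on bounded sets of factors is used in \cite{JT,NRT}, and the descent estimate of \cite{NRT} is the closest precedent for our two lemmas. Returning a random iterate follows \cite{GL,DKLH}. Every estimate that we use is proved below.

Section II fixes the model and the algorithm. Section III states the theorem and two lemmas. Section IV examines the hypotheses on examples, and Section V concludes. The proofs for Section III are in the Appendix.

\section{Preliminaries and Model}

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\lambda_{\min}$ and $\sigma_{\min}$ are the smallest eigenvalue and singular value. A tuple $\bD=(\bD_1,\dots,\bD_L)$ has norm $\|\bD\|_F^2=\sum_l\|\bD_l\|_F^2$.

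Let $L\ge2$ and $\Theta=(\bW_1,\dots,\bW_L)$ with $\bW_l\in\mathbb{R}^{n_l\times n_{l-1}}$. Write $\bW_{i:j}=\bW_j\cdots\bW_i$, with empty products equal to $\bI$, and $\bW=\bW_{1:L}$. Put $n=\min\{n_0,n_L\}$, so that $\|\bX\|_F^2\le n\|\bX\|^2$ for every $n_L\times n_0$ matrix $\bX$. The target $\bW^*$ has rank $R\ge1$, and $B=\|\bW^*\|_F$. The loss is
\begin{equation}
\phi(\Theta)=\ell(\bW)=\tfrac12\|\bW-\bW^*\|_F^2 .
\end{equation}
The derivative of the product map $\Theta\mapsto\bW$ is
\begin{equation}
\cJ\bD=\sum_{l=1}^L\bW_{l+1:L}\bD_l\bW_{1:l-1}.
\end{equation}
Thus $\nabla\phi=\cJ^{\top}(\bW-\bW^*)$, where $\cJ^\top$ is the adjoint. The matrix called $\gL$ in \cite{Cao} is
\begin{equation}\label{eq:gradL}
\gL=\sum_{l=1}^L\bW_{l+1:L}\bW_{l+1:L}^{\top}\nabla\ell(\bW)\bW_{1:l-1}^{\top}\bW_{1:l-1}=\cJ\nabla\phi .
\end{equation}

Algorithm \ref{alg} is Algorithm 2 of \cite{Cao}, whose preconditioner is the scalar matrix $\mathbf{A}(t)=a(t)\bI$.

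\begin{algorithm}[H]
\caption{Full-batch RMSProp with a periodically enlarged step \cite{Cao}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\Theta(0)$, horizon $T$, learning rates $\eta$ and $r$, period $t_{\rm SPE}$, burn-in value $V(0)\ge0$, $\varepsilon>0$, $\alpha=0.99$
\FOR{$t=0,\dots,T$}
\STATE $V(t+1)\gets\alpha V(t)+(1-\alpha)\|\nabla\phi(\Theta(t))\|_F^2$
\STATE $a(t)\gets\big(\sqrt{V(t+1)/(1-\alpha^{t+1})}+\varepsilon\big)^{-1}$
\STATE $s(t)\gets r\,a(t)$ if $t\bmod t_{\rm SPE}=0$, and $s(t)\gets\eta\,a(t)$ otherwise
\STATE $\Theta(t+1)\gets\Theta(t)-s(t)\nabla\phi(\Theta(t))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Dynamical Analysis and Second-Order Convergence}

We first state the hypotheses and compare them with those of \cite{Cao}. We then give the theorem, followed by the lemmas behind it.

\subsection{Gradient Dynamics and the Preconditioner}

Let $\rho>0$ be a Lipschitz constant of $\nabla^2\ell$. Since $\ell$ is quadratic, any positive value is allowed.

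\begin{definition}
A point is $(\tau_g,\tau_h)$-critical for a function if the gradient there has norm at most $\tau_g$ and the Hessian has no eigenvalue below $-\tau_h$. We call the iterate $\bW(t)$ \emph{critical} if it is $(\tau,\sqrt{\rho\tau})$-critical for $\ell$, and we set
\[
\Omega=\{t\in\{0,\dots,T\}:\bW(t)\text{ is not critical}\}.
\]
\end{definition}

\begin{assumption}\label{as:bound}
Every computed iterate lies in the convex set $\mathcal{C}=\{\Theta:\|\bW_l\|\le M\text{ for all }l\}$ and satisfies $\|\bW(t)-\bW^*\|\le B$.
\end{assumption}

\begin{assumption}\label{as:nu}
There are constants $\nu>0$ and $0<\lambda_-\le\Lambda$ such that $\|\gL(t)\|_F^2\ge n\nu/\Lambda^2$ for every $t\in\Omega$.
\end{assumption}

Assumption \ref{as:bound} is Assumption 3 of \cite{Cao}. Assumption \ref{as:nu} is weaker than their Definition 3, which asks for an idealized preconditioner $\hA$ satisfying, at all weights,
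\begin{equation}\label{eq:def3}
\|\hA\|\le\Lambda,\qquad \lambda_{\min}(\hA\gL\gL^{\top}\hA^{\top})\ge\nu,\qquad \lambda_{\min}(\hA)\ge\lambda_- .
\end{equation}
Indeed, \eqref{eq:def3} gives $\lambda_-\le\Lambda$, and taking the trace gives
\[
n\nu\le\|\hA\gL\|_F^2\le\Lambda^2\|\gL\|_F^2 .
\]
The weakening matters. Condition \eqref{eq:def3} fails wherever $\nabla\phi=0$, so it cannot literally hold at all weights. Assumption \ref{as:nu} concerns only the non-critical iterates of the run, and Section IV shows that it can be met.

We write $a_-$ and $a_+$ for any positive constants with $a_-\le a(t)\le a_+$ throughout the run. This is no extra hypothesis, because Lemma \ref{lem:descent} supplies such constants. If $\|\mathbf{A}(t)-\hA(t)\|\le\lambda_-/2$ after burn-in, as in \cite{Staib}, one may also take $a_-=\lambda_-/2$ and $a_+=2\Lambda$.

\subsection{Convergence Analysis}

The learning rates prescribed in \cite[Theorem 1]{Cao} are
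\begin{equation}\label{eq:rates}
\eta=\frac{K^2\nu^2\gamma^6\delta^2}{64L^{10}\Lambda^{10}M^{10L-10}B^4\rho^2\tau^2\omega^2},\qquad
r=\frac{K\nu\gamma^4\delta}{8L^5\Lambda^5M^{5L-5}B^2\rho\tau}.
\end{equation}
The appendix of \cite{Cao} sets $K=1/11$ and $\omega=\tau^{-1/2}$. There $\gamma$ is the size of the preconditioned negative curvature at a strict saddle point, and it is treated as being of order $\tau^{1/2}$. We use its threshold value $\gamma=\lambda_-\sqrt{\rho\tau}$. This is the value that produces the factor $\lambda_-^{-13}\rho^{-5/2}\tau^{-5}$ in their bound. As in the last step of their proof, probability refers to an iterate drawn uniformly from the run.

The condition that $\tau$ be small takes the explicit form $\tau\le\tau_0$, where
\begin{equation}
\mu=LM^{2L-2},\qquad \beta=2\mu+LM^{L-2}B,
\end{equation}
\begin{equation}\label{eq:tau0}
\tau_0=\min\left\{\lambda_-M^{L-1},\ \ \frac{M^{L-1}}{\beta a_+\lambda_-\rho},\ \ \left(\frac{a_-}{88^2\lambda_-^5\rho^{3/2}M^{2L-4}B}\right)^{1/3}\right\}.
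\end{equation}

\begin{theorem}\label{thm}
Let $0<\delta<1$ and $0<\tau\le\tau_0$. Run Algorithm \ref{alg} with the learning rates \eqref{eq:rates} and any period $t_{\rm SPE}$, and let Assumptions \ref{as:bound} and \ref{as:nu} hold. Put
\begin{equation}\label{eq:T}
N=\frac{\mu\Lambda^2B^2}{a_-\nu\eta},\qquad
T_*=R\,L^{16}M^{14L-12}B^7\,\frac{\Lambda^{16}}{\nu^4\delta^4\lambda_-^{13}\rho^{5/2}}\,\tau^{-5}.
\end{equation}
Then $|\Omega|\le\min\{N,\delta T_*\}$. In particular, if $T\ge T_*$, the run reaches a $(\tau,\sqrt{\rho\tau})$-critical point by time $T_*$, and an iterate drawn uniformly from $\bW(1),\dots,\bW(T)$ is such a point with probability at least $1-\delta$.
\end{theorem}

The last sentence is the conclusion of \cite[Theorem 1]{Cao}, with implied constant $1$. The count holds for each trajectory satisfying the assumptions, so the initialization may also be random. The proof rests on two lemmas.

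\begin{lemma}\label{lem:smooth}
At every $\Theta\in\mathcal{C}$ and in every direction $\bD$,
\begin{align}
\|\cJ\bD\|_F^2&\le\mu\|\bD\|_F^2,\label{eq:J}\\
\big|\nabla^2\phi[\bD,\bD]-\|\cJ\bD\|_F^2\big|&\le LM^{L-2}\|\bW-\bW^*\|\,\|\bD\|_F^2 .\label{eq:H}
\end{align}
In particular, $\nabla^2\phi\preceq\beta\bI$ on $\mathcal{C}$.
\end{lemma}

Lemma \ref{lem:smooth} lets us work with the factors, for which each update is an exact gradient step. This removes the higher-order terms of the product dynamics.

\begin{lemma}\label{lem:descent}
Let Assumption \ref{as:bound} hold, and put $G=\max\{V(0),n\mu B^2\}^{1/2}$. Then $a_-=(10G+\varepsilon)^{-1}$ and $a_+=\varepsilon^{-1}$ are admissible. For any admissible $a_\pm$, if $\eta\le r\le1/(\beta a_+)$, then every step satisfies
\begin{equation}\label{eq:descent}
\phi(\Theta(t+1))\le\phi(\Theta(t))-\frac{a_-\eta}{2}\|\nabla\phi(\Theta(t))\|_F^2 .
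\end{equation}
\end{lemma}

A burn-in that starts from $V=0$ and obeys Assumption \ref{as:bound} ends with $V(0)\le n\mu B^2$, by the proof of Lemma \ref{lem:descent}. Hence $G$ does not depend on $\tau$. Theorem \ref{thm} follows by summing \eqref{eq:descent}.

\subsection{Scope of the Result}

Nothing in this subsection is needed for Theorem \ref{thm}.

\emph{The notion of criticality.} Since $\nabla^2\ell$ is the identity, an iterate is critical exactly when $\|\bW(t)-\bW^*\|\le\tau$. By Lemma \ref{lem:smooth}, its factors are then $(\sqrt{n\mu}\,\tau,\,LM^{L-2}\tau)$-critical for the nonconvex loss $\phi$. The proof of Theorem \ref{thm} uses $\Omega$ only through Assumption \ref{as:nu}. It therefore applies unchanged if criticality is defined through $\phi$ from the start.

\emph{Other losses.} Convexity of $\ell$ plays no role in the count. For any nonnegative $C^2$ loss and iterates in $\mathcal{C}$, compactness supplies $G$ and $\beta$. If $\eta\le r\le1/(\beta a_+)$, the same summation gives $|\Omega|\le2\mu\Lambda^2\phi(\Theta(0))/(a_-n\nu\eta)$.

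\emph{The parameters.} A larger $\gamma$ of the same order $\tau^{1/2}$ increases $\eta$ and so decreases $N$; only the threshold on $\tau$ changes. For equal values of the other parameters, $N$ scales as $\tau^{-2}$ and $T_*$ as $\tau^{-5}$. Neither exponent is an unconditional convergence rate, because the admissible ratio $\nu/\Lambda^2$ generally shrinks with $\tau$. This is why we chose $\tau_0$ independent of $\nu$.

\emph{The large-gradient region.} The proof in \cite{Cao} does not invoke the bound $\nu$ at large gradients. There it relies on two side conditions that are absent from the theorem's statement. With $\sigma(t)=\sigma_{\min}(\bW(t))$, we write them as
\begin{equation}\label{eq:side}
\tfrac12\sigma(t)^{2-2/L}\eta\tau^2\ge g,\qquad
\max_{l<L}\|\bW_{l+1}^{\top}(t)\bW_{l+1}(t)-\bW_l(t)\bW_l^{\top}(t)\|\le\frac{\sigma(t)^2}{2L^2M^{2L-2}}.
\end{equation}
Here $g=K^4RB/(128\,\delta T_*)$ is the quantity $g_{\rm thresh}$ of \cite[Table I]{Cao}. Their balancedness condition has $6\Lambda$ in place of our $2$, so it implies ours when $\Lambda\ge1/3$. The descent argument works under these conditions too.

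\begin{proposition}\label{prop}
Fix all parameters other than $\tau$, and use the learning rates \eqref{eq:rates}. For all sufficiently small $\tau$, if Assumption \ref{as:bound} holds and \eqref{eq:side} holds at every $t\in\Omega$, then $|\Omega|\le\delta T_*$. Assumption \ref{as:nu} is not required.
\end{proposition}

\section{Examples}

\subsection{A Nondegeneracy Hypothesis Is Necessary}

The initialization $\Theta(0)=0$ is balanced, satisfies Assumption \ref{as:bound}, and is a fixed point of Algorithm \ref{alg}. For $\tau<\|\bW^*\|$, no iterate is critical. Hence Assumption \ref{as:nu} cannot simply be dropped.

\subsection{The Hypotheses Can Be Met at Every Rank and Depth}

We use the decoupled dynamics of a scaled identity initialization, as in \cite{Chou}. Let all widths equal $n$. Let $\bW^*=\bU\diag(y_i^L)\bU^{\top}$, where $\bU$ is orthogonal, $y_i\ge0$, and exactly $R$ of the $y_i$ are positive. Put $M=\max_iy_i$, and initialize $\bW_l(0)=c\bI$ with $0<c\le M$. Take any $0<\lambda_-\le\Lambda$, the constants $a_\pm$ of Lemma \ref{lem:descent}, and
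\[
\tau\le\min\{c^L,\tau_0\},\qquad \nu=L^2\Lambda^2\tau^{6-4/L}/n .
\]
Since $\tau\le M^L\le B$, we have $\nu\le\Lambda^2\mu^2B^2$. The computation \eqref{eq:steps} in the Appendix and the bound $a(t)\le1/\varepsilon$ then give $s(t)\le1/\beta\le1/\mu$.

All factors remain equal to $\bU\diag(x_i)\bU^{\top}$, and one step multiplies $x_i-y_i$ by
\[
1-s(t)\,x_i^{L-1}\sum_{k=0}^{L-1}x_i^ky_i^{L-1-k}.
\]
This number lies in $[0,1]$ when $0\le x_i\le M$. By induction, $x_i$ stays between $c$ and $y_i$, which gives Assumption \ref{as:bound}.

At a non-critical iterate, $|x_i^L-y_i^L|>\tau$ for some $i$. Either $x_i<y_i$, in which case $x_i^L\ge c^L\ge\tau$, or $x_i^L>y_i^L+\tau\ge\tau$. In both cases
\[
\|\gL\|_F\ge L\,x_i^{2L-2}\,|x_i^L-y_i^L|\ge L\tau^{3-2/L},
\]
which is Assumption \ref{as:nu}.

\section{Conclusion}

The second-order convergence theorem of Cao et al.\ follows from a smoothness bound for the factors and one telescoping sum. It needs no saddle point analysis, no balancedness, and no estimate of the distance between the actual and idealized preconditioners.

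The proof uses the rank only through $R\ge1$. The theorem therefore does not determine the number of saddle point escaping stages, and we make no claim about the $R$-stage description in \cite[Conjecture 1]{Cao}. A natural next step is to derive a quantitative form of Assumption \ref{as:nu} from a small random initialization.

\appendices

\section{Proof of Lemma \ref{lem:smooth}}

Let $\mathbf{P}(u)=(\bW_L+u\bD_L)\cdots(\bW_1+u\bD_1)$ and $d=\sum_l\|\bD_l\|_F$, so that $d^2\le L\|\bD\|_F^2$. Then $\mathbf{P}'(0)=\cJ\bD$ has Frobenius norm at most $M^{L-1}d$, which gives \eqref{eq:J}. Next,
\[
\nabla^2\phi[\bD,\bD]=\|\cJ\bD\|_F^2+\langle\bW-\bW^*,\mathbf{P}''(0)\rangle .
\]
The matrix $\mathbf{P}''(0)$ is the sum, over ordered pairs $k\ne l$, of the product $\bW_L\cdots\bW_1$ with $\bW_k,\bW_l$ replaced by $\bD_k,\bD_l$. Cut each product between these two factors and apply
\[
|\langle\mathbf{E},\bX\bY\rangle|=|\langle\bX^{\top}\mathbf{E},\bY\rangle|\le\|\mathbf{E}\|\,\|\bX\|_F\|\bY\|_F .
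\]
This yields $|\langle\bW-\bW^*,\mathbf{P}''(0)\rangle|\le\|\bW-\bW^*\|M^{L-2}d^2$, and hence \eqref{eq:H}. The last claim follows because $\|\bW-\bW^*\|\le M^L+B$ on $\mathcal{C}$. \qed

\section{Proof of Lemma \ref{lem:descent}}

The operators $\cJ$ and $\cJ^{\top}$ have the same norm. Thus \eqref{eq:J} and Assumption \ref{as:bound} give
\begin{equation}\label{eq:gradupper}
\|\nabla\phi(\Theta(t))\|_F^2\le\mu\|\bW(t)-\bW^*\|_F^2\le n\mu B^2 .
\end{equation}
By induction, $0\le V(t)\le G^2$. Since $1-\alpha^{t+1}\ge1/100$, we obtain $(10G+\varepsilon)^{-1}\le a(t)\le\varepsilon^{-1}$.

Now let $\eta\le r\le1/(\beta a_+)$, so that $a_-\eta\le s(t)\le1/\beta$. The segment from $\Theta(t)$ to $\Theta(t+1)$ lies in the convex set $\mathcal{C}$. Taylor's theorem and Lemma \ref{lem:smooth} give
\[
\phi(\Theta(t+1))\le\phi(\Theta(t))-s(t)\Big(1-\frac{\beta s(t)}{2}\Big)\|\nabla\phi(\Theta(t))\|_F^2 ,
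\]
which implies \eqref{eq:descent}. \qed

\section{Proof of Theorem \ref{thm}}

We may assume that $\Omega$ is nonempty. For $t\in\Omega$, Assumption \ref{as:nu}, \eqref{eq:gradL}, \eqref{eq:J} and \eqref{eq:gradupper} give
\begin{equation}\label{eq:key}
\frac{n\nu}{\Lambda^2}\le\|\gL(t)\|_F^2\le\mu\|\nabla\phi(\Theta(t))\|_F^2\le n\mu^2B^2 .
\end{equation}
In particular, $\nu\le\Lambda^2\mu^2B^2$. Inserting $K$, $\gamma$ and $\omega$ in \eqref{eq:rates}, and using $\lambda_-\le\Lambda$ and $\tau\le\tau_0$, we find
\begin{equation}\label{eq:steps}
r=\frac{\nu\lambda_-^4\rho\,\delta\,\tau}{88L^5\Lambda^5M^{5L-5}B^2}\le\frac{\lambda_-\rho\,\tau}{M^{L-1}}\le\frac1{\beta a_+},\qquad
\eta=\frac{r^2}{\lambda_-^2\rho}\le\frac{r\,\tau}{\lambda_-M^{L-1}}\le r .
\end{equation}

Hence \eqref{eq:descent} holds at every step. Sum it over $t=0,\dots,T$, keep only the gradient terms with $t\in\Omega$, and bound them below by \eqref{eq:key}. Since $\phi\ge0$,
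\[
|\Omega|\cdot\frac{a_-\eta}{2}\cdot\frac{n\nu}{\mu\Lambda^2}\le\phi(\Theta(0))\le\frac{nB^2}{2}.
\]
This is $|\Omega|\le N$.

It remains to compare $N$ with $\delta T_*$. Substituting $\eta$ from \eqref{eq:steps} gives
\[
N=\frac{88^2L^{11}M^{12L-12}B^6\Lambda^{12}}{a_-\nu^3\delta^2\lambda_-^6\rho\,\tau^2},
\]
and therefore
\[
\frac{N}{\delta T_*}=\frac{88^2\,\nu\,\delta\,\lambda_-^7\rho^{3/2}\tau^3}{a_-RL^5M^{2L}B\Lambda^4}
\le\frac{88^2\lambda_-^5\rho^{3/2}M^{2L-4}B}{a_-}\,\tau^3\le1 .
\]
The first inequality uses $\nu\le\Lambda^2\mu^2B^2$, $\lambda_-\le\Lambda$ and $\delta\le1\le RL^3$. The second uses $\tau\le\tau_0$.

Finally, let $T\ge T_*$. One of the times $0,\dots,\lfloor\delta T_*\rfloor$ lies outside $\Omega$. A uniform time in $\{1,\dots,T\}$ lies in $\Omega$ with probability at most $\delta T_*/T\le\delta$. \qed

\section{Proof of Proposition \ref{prop}}

We reprove a comparison of matrix powers from \cite{ACGH}, and then use Polyak's geometric decay argument \cite{Polyak}. Transposing and reversing the factors if necessary, assume $n_0\le n_L$. Fix $t\in\Omega$ and drop it from the notation. Let $\vartheta$ be the maximum in \eqref{eq:side}, and put $\bQ_j=\bW_{1:j}^{\top}\bW_{1:j}$.

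For fixed $j\le L$ and $1\le k\le j$, set
\[
\bX_k=\bW_{1:j-k}^{\top}(\bW_{j-k+1}^{\top}\bW_{j-k+1})^k\,\bW_{1:j-k}.
\]
Then $\bX_1=\bQ_j$ and $\bX_j=\bQ_1^j$. For $k<j$ we also have $\bX_{k+1}=\bW_{1:j-k}^{\top}(\bW_{j-k}\bW_{j-k}^{\top})^k\bW_{1:j-k}$. Replacing the $k$ inner factors one at a time gives $\|\bX_k-\bX_{k+1}\|\le kM^{2j-2}\vartheta$. Hence
\[
\|\bQ_j-\bQ_1^j\|\le\tfrac12L^2M^{2j-2}\vartheta\le\tfrac14\sigma^2M^{2j-2L}.
\]
Since $\lambda_{\min}(\bQ_L)=\sigma^2$, the case $j=L$ gives $\lambda_{\min}(\bQ_1)^L\ge\frac34\sigma^2$. The case $j=L-1$, together with $\sigma\le M^L$, then gives
\[
\lambda_{\min}(\bQ_{L-1})\ge\tfrac34\sigma^{2-2/L}-\tfrac14\sigma^2M^{-2}\ge\tfrac12\sigma^{2-2/L}.
\]
Keeping only the last block of the gradient and using \eqref{eq:side}, we obtain
\[
\|\nabla\phi\|_F^2\ge\|(\bW-\bW^*)\bW_{1:L-1}^{\top}\|_F^2\ge\sigma^{2-2/L}\phi\ge\frac{2g}{\eta\tau^2}\,\phi .
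\]

For small $\tau$ we have $\eta\le r\le1/(\beta a_+)$, because $r$ is proportional to $\tau$ and $\eta$ to $\tau^2$. By \eqref{eq:descent}, the loss never increases, and each $t\in\Omega$ multiplies it by at most $\exp(-a_-g/\tau^2)$. It starts at no more than $nB^2/2$ and exceeds $\tau^2/2$ at every $t\in\Omega$. Thus
\[
|\Omega|\le1+\frac{\tau^2}{a_-g}\log\frac{nB^2}{\tau^2}
=1+\delta T_*\cdot\frac{128\,\tau^2}{K^4a_-RB}\log\frac{nB^2}{\tau^2}.
\]
As $\tau\to0$, the factor multiplying $\delta T_*$ tends to $0$, while $\delta T_*\to\infty$. Hence $|\Omega|\le\delta T_*$ for all sufficiently small $\tau$. \qed

\end{document}
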